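# Quantum Shapley Value Estimation in Weighted Voting Games Takes ε^(−1/2) Queries, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burge, Barbeau and Garcia-Alfaro estimate a Shapley value to additive error $\epsilon$ with $O(1/\epsilon)$ quantum queries to the game. Their guiding example is the weighted voting game. We determine, up to logarithmic factors, how far their bound can be improved on this class when the non-negative weights and the quota are hidden inside the oracle. One player's Shapley value can be estimated with $O(\epsilon^{-1/2}\log^{7/2}(1/\epsilon))$ quantum queries, whatever the number of players. Conversely, with at least $\log_2(1/\epsilon)$ players, every quantum algorithm needs $\Omega((\epsilon\log(1/\epsilon))^{-1/2})$ queries in the worst case. The exponent $1/2$ is therefore optimal, and it gives a nearly quartic saving over plain Monte Carlo sampling. All bounds count queries only: the computation between queries is not efficient.

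## 1 Introduction

Many decisions are made by adding up weights and comparing the total with a threshold. Shareholder votes and credit scorecards both work this way. Someone asked to explain such a rule can often try out inputs but cannot read the weights. The usual measure of an input's importance is its Shapley value [2], known in voting as the Shapley–Shubik index [3].

Random sampling estimates a Shapley value to error $\epsilon$ with $O(1/\epsilon^2)$ evaluations of a bounded game [4, 5]. Burge, Barbeau and Garcia-Alfaro [1] lower this to $O(1/\epsilon)$ quantum queries. They prepare a superposition of coalitions with the Shapley weights and apply amplitude estimation. They demonstrate the method on weighted voting games, and they suggest that the structure of specific games might allow larger quantum advantages.

The rate $1/\epsilon$ is optimal for estimating an unstructured mean [6]. It is also nearly optimal for arbitrary monotonic games with values in $\{0,1\}$ (Proposition 1). We show that it is far from optimal for weighted voting games. For a single player, in a black-box game with non-negative weights and at least $\log_2(1/\epsilon)$ players, the worst-case quantum query complexity lies between

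$$\Omega\!\left(\frac{1}{\sqrt{\epsilon\log(1/\epsilon)}}\right)\qquad\text{and}\qquad O\!\left(\frac{\log^{7/2}(1/\epsilon)}{\sqrt{\epsilon}}\right).$$

The lower bound is a short reduction from search. Most of the paper is devoted to showing that it can nearly be attained.

Let the players arrive at random times, and let $\tau$ be the time at which the quota is reached. A Shapley value is the difference of two means of such times. We learn $\tau$ to root mean square error about $\sqrt\epsilon$ using about $1/\sqrt\epsilon$ queries. Quantum mean estimation of the remainder then costs about $1/\sqrt\epsilon$ more.

The difficulty is that about $1/\epsilon$ weights can matter at this accuracy, far more than the number of queries allowed. We use quantum gradient estimation to measure one correlation per player, all at once. We then show that these correlations account for all the light players, without our ever identifying the heavy ones. What remains can be learned by Grover search. Each improvement in the model of $\tau$ makes the next measurement more precise, so the process can be iterated.

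Section 2 gives definitions and the results we cite. Section 3 presents an example, which Section 4 turns into the lower bound. Section 5 describes the algorithm, whose analysis is in Appendices A and B. Section 6 discusses related work, and Section 7 concludes.

## 2 Background

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $V$, $\Phi(i)$ | Value function, and Shapley value of player $i$ |
| $V^+$, $V^-$ | Value function with player $i$ included or excluded |
| $I(f)$ | Mean of $f$ under the Shapley weights |
| $\epsilon$, $L$ | Target error, and $L=\log_2(1/\epsilon)$ |
| $K$, $M$ | Number of players after merging, and number of time steps |
| $\tau_f$, $c(f)$ | Pivot time and correlation vector of $f$ (Definition 4) |

We identify coalitions with binary strings and write $|x|$ for the number of ones in $x$.

**Definition 1 (Weighted voting game).** A *threshold function* has the form $f(x)=\mathbf 1[w\cdot x\ge q]$, with real weights $w_j\ge0$ and a real quota $q$. A *weighted voting game* on $F=\{0,\dots,n\}$ is a game whose value function $V$ is a threshold function with $q>0$.

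**Definition 2 (Shapley value).** Let $\gamma(n,m)=1/\big((n+1)\binom nm\big)$. For $f:\{0,1\}^n\to\{0,1\}$, let $\mu_f(p)$ be the mean of $f$ on independent Bernoulli$(p)$ bits, and put

$$I(f)=\sum_x\gamma(n,|x|)f(x)=\int_0^1\mu_f(p)\,dp .$$

The second equality is the beta integral used in [1, 7]. For $S\subseteq F\setminus\{i\}$, let $V^+(S)=V(S\cup\{i\})$ and $V^-(S)=V(S)$. The Shapley value of player $i$ is

$$\Phi(i)=I(V^+)-I(V^-).$$

In a weighted voting game, both $V^+$ and $V^-$ are threshold functions.

**Definition 3 (Query model).** A query applies $|S\rangle|b\rangle\mapsto|S\rangle|b\oplus V(S)\rangle$. Operations that do not depend on $V$ are free. An algorithm *estimates $\Phi(i)$ to error $\epsilon$* on a class of games if, on every game in the class, its output is within $\epsilon$ of $\Phi(i)$ with probability at least $2/3$.

For games with values in $\{0,1\}$, this is the access given by the circuits $U_V^\pm$ of [1] and their inverses. We use four known results.

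**Fact 1 (Mean estimation [8, Theorem 1.1]).** Suppose a circuit samples a finitely supported real random variable with standard deviation $\sigma$. Then $O(T)$ controlled uses of the circuit and its inverse estimate the mean within $\sigma/T$ with probability at least $2/3$. Taking the median of $O(\log(1/\delta))$ runs lowers the failure probability to $\delta$.

**Fact 2 (Amplitude and phase estimation [9]).** Suppose a circuit recognizes a subset of density $\beta$ in a finite set. With failure probability $\delta$ and $O(\alpha^{-1/2}\log(1/\delta))$ uses of the circuit, one can:

- distinguish $\beta\le\alpha$ from $\beta\ge2\alpha$;
- draw a uniform element of the subset, provided $\beta\ge\alpha$.

Also, applying the inverse Fourier transform to $J^{-1/2}\sum_{a=0}^{J-1}e^{2\pi\mathrm i a\varphi}|a\rangle$ and measuring gives $\varphi$ modulo one within $1/J$, with probability at least $8/\pi^2$.

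**Fact 3 (Search and counting).** Deciding whether zero or one of $N$ items is marked takes $\Omega(\sqrt N)$ quantum queries [10] and $\Omega(N)$ randomized queries. For $1/N\le\delta\le1/4$, estimating the marked fraction within $\delta$ takes $\Omega(1/\delta)$ quantum queries [6].

**Fact 4 (Covering [11, 12]).** Let $\mathcal V$ be a $D$-dimensional vector space of real functions, and let $\psi:\mathbb R\to[0,1]$ be non-decreasing. The class $\{\psi\circ h:h\in\mathcal V\}$ has pseudo-dimension at most $D$. Under any probability distribution and for $0<\delta\le1$, it is covered by at most $e(D+1)(2e/\delta)^D$ balls of $L^1$ radius $\delta$.

## 3 Weighted Voting Games with Hidden Weights

A board has a chair with 20 votes and four members with 4 votes each. A motion needs 30 votes, so it passes when the chair and at least three members support it. The chair's Shapley value is $2/5$.

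Now suppose that two members have secretly been given one extra vote each. Together with the chair, they reach exactly 30 votes. No other outcome changes, but the chair's Shapley value rises to $2/5+\gamma(4,2)=13/30$.

An auditor who sees only outcomes can detect this change only by finding the right pair. With more members, this becomes an unstructured search.

## 4 Quantum Lower Bound for Shapley Value Approximation

**Theorem 1.** Let $\epsilon\le1/18$, and fix any number of players that is at least $\log_2(1/\epsilon)$. Estimating one Shapley value to error $\epsilon$ in weighted voting games takes

$$\Omega\big((\epsilon\log(1/\epsilon))^{-1/2}\big)$$

quantum queries, and $\Omega\big((\epsilon\log(1/\epsilon))^{-1}\big)$ randomized queries. This holds even for integer weights of size $O(\log^2(1/\epsilon))$.

*Proof.* Put $a_k=(k+1)\binom{k}{\lfloor k/2\rfloor}$. For $k\ge1$ we have $a_k\ge2^k$ and $a_{k+1}\le3a_k$. Choose the largest $k$ with $a_k\le1/(3\epsilon)$, and set $r=\lfloor k/2\rfloor$. Then $k\ge2$, $k+1\le L$, and

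$$N:=\binom kr=\frac{a_k}{k+1}\ge\frac1{9\epsilon L}.$$

Give player $0$ weight $k(k+1)$, and set the quota to $(k+r)(k+1)$. Let $A$ be either the empty set or an $r$-element subset of $\{1,\dots,k\}$. Give player $j\in\{1,\dots,k\}$ weight $k+\mathbf 1[j\in A]$. Any further players have weight zero and can be ignored.

No coalition wins without player $0$. If player $0$ is joined by $S\subseteq\{1,\dots,k\}$, the coalition wins exactly when

$$k|S|+|S\cap A|\ge r(k+1).$$

This holds when $|S|>r$ and fails when $|S|<r$. When $|S|=r$, it holds exactly if $S=A$.

A query to the game can thus be simulated with one query to a search problem on the $N$ sets of size $r$, in which at most one set is marked. Marking a set raises $\Phi(0)$ by $\gamma(k,r)=1/a_k\ge3\epsilon$. An estimate with error $\epsilon$ therefore decides whether a set is marked, and Fact 3 applies. ∎

Without the weighted structure, many sets can be marked at once. The following routine variant shows that our algorithm must use more than monotonicity.

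**Proposition 1.** For monotonic games with values in $\{0,1\}$ and at least $\lceil L\rceil+1$ players, estimating one Shapley value to a sufficiently small error $\epsilon$ takes $\Omega(1/(\epsilon L))$ quantum queries.

*Proof.* Take $k=\lceil L\rceil$, $r=\lfloor k/2\rfloor$ and $N=\binom kr\ge1/((k+1)\epsilon)$. Let $Z$ be any family of $r$-element subsets of $\{1,\dots,k\}$. A coalition wins if it contains player $0$ and its part $S$ in $\{1,\dots,k\}$ has $|S|>r$ or $S\in Z$. This game is monotonic, and

$$\Phi(0)=\frac{k-r+|Z|/N}{k+1}.$$

Apply Fact 3 with $\delta=(k+1)\epsilon$. ∎

## 5 Improved Quantum Algorithm for Shapley Value Approximation

We estimate $I(V^+)$ and $I(V^-)$ separately, as in [1]. It therefore suffices to estimate $I(f)$ for an unknown threshold function $f$. Assume $\epsilon\le2^{-30}$; a larger error can be replaced by this constant. We make no attempt to optimize constants.

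Set $K=\lceil1000\epsilon^{-4}\rceil$, and let $M$ be the power of two in $[1/\epsilon,2/\epsilon)$. The first lemma removes the dependence on the number of players.

**Lemma 1 (Merging players).** Let $f$ be a threshold function on $n$ bits, and let $h:\{1,\dots,n\}\to\{1,\dots,K\}$ be uniformly random. Then $f_h(y)=f(y_{h(1)},\dots,y_{h(n)})$ is a threshold function on $K$ bits. With probability at least $0.99$, it satisfies $|I(f_h)-I(f)|\le\epsilon$.

*Proof.* See Appendix A. ∎

A query to $f_h$ costs one query to $f$. From now on, $f$ is a threshold function on $K$ bits.

**Definition 4 (Pivot time and correlations).** Let $u$ be uniform on $\mathcal U=\{1/M,2/M,\dots,1\}^K$. Independently, let $p$ be uniform on $P=\{0,1/M,\dots,1-1/M\}$. The coalition present at time $p$ is $x^p$, where $x^p_j=\mathbf 1[u_j\le p]$. Define

$$\tau_f(u)=\frac{\#\{p\in P:f(x^p)=0\}}{M},\qquad c_j(f)=\mathbb E\big[f(x^p)(x^p_j-p)\big].$$

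By monotonicity, for $p\in P$ we have $f(x^p)=1$ exactly when $p\ge\tau_f(u)$. Binary search therefore evaluates $\tau_f(u)$ reversibly with $O(L)$ queries. Norms of functions on $\mathcal U$ refer to the uniform distribution.

**Lemma 2.** Let $\xi(s)=2s-1-1/M$. Then

$$\big|1-\mathbb E\,\tau_f-I(f)\big|\le\epsilon\qquad\text{and}\qquad c_j(f)=\mathbb E\big[\tau_f(u)\,\xi(u_j)\big].$$

*Proof.* For fixed $p$, the bits of $x^p$ are independent Bernoulli$(p)$ variables. Hence $1-\mathbb E\tau_f$ is a Riemann sum of the non-decreasing function $\mu_f$, with mesh $1/M\le\epsilon$. This gives the first claim.

Direct summation gives $\mathbb E\,\xi(u_j)=0$ and $\mathbb E[\xi(u_j)x_j^p]=-p(1-p)$ for fixed $p$. It follows that $\mathbb E[-\xi(u_j)\mid x^p]=x_j^p-p$. Multiply by $f(x^p)$ and average over $u$ and $p$. The result is

$$c_j(f)=\mathbb E[-(1-\tau_f)\,\xi(u_j)]=\mathbb E[\tau_f\,\xi(u_j)].\qquad∎$$

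The algorithm maintains a known function $g:\mathcal U\to[0,1]$ and a number $\omega$ with $\|\tau_f-g\|_2\le\omega$. Each pass through Steps 1 to 4 halves $\omega$.

> **Improved Quantum Algorithm for Weighted Voting Games**
>
> **Input:** An oracle for a weighted voting game, a player $i$, and an error parameter $\epsilon$.
>
> **Begin** with $f=V^+$, and merge its players as in Lemma 1. Set $g=0$ and $\omega=1$. While $\omega>\sqrt\epsilon\,L^2$, put $\eta=\omega^2/(24000L)$ and perform Steps 1 to 4.
>
> **Step 1:** Using $g$ as a control variate, estimate every coordinate of $c(f)$ within $\eta$. Call the result $\tilde c$.
>
> **Step 2:** For each power of two $t\in[\sqrt\eta,1/2]$, build from $\tilde c$ a list $\mathcal L_t$ of candidate threshold functions.
>
> **Step 3:** For each such $t$, use Grover search and $\mathcal L_t$ to learn a function $g_t$ that is rarely at distance $t$ or more from $\tau_f$.
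>
> **Step 4:** Combine the functions $g_t$ into a new $g$, and halve $\omega$.
>
> **Finish** by estimating $\mathbb E(\tau_f-g)$ within $\epsilon$, using Fact 1. Subtract this estimate from the known number $1-\mathbb E g$ to estimate $I(f)$.
>
> **Repeat** with $f=V^-$, and output the difference of the two estimates.

The next four lemmas describe the four steps. They are proved in Appendix B. In all of them, $\epsilon\le\eta\le1/4$, and $t$ denotes a power of two in $[\sqrt\eta,1/2]$.

**Lemma 3 (Step 1).** Suppose $\|\tau_f-g\|_2\le\omega$, where $\eta\le\omega\le1$. With probability at least $1-\epsilon$, using $O(L^3\omega/\eta)$ queries, one can find $\tilde c$ with $\|\tilde c-c(f)\|_\infty\le\eta$.

**Lemma 4 (Step 2).** From $\tilde c$, without queries, one can build a list $\mathcal L_t$ of at most $2^{O(L^2/t)}$ threshold functions. If $\|\tilde c-c(f)\|_\infty\le\eta$, then some $f'\in\mathcal L_t$ satisfies

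$$\Pr_u\big[|\tau_f-\tau_{f'}|\ge t\big]\le\frac{41\eta}{t^2}.$$

**Lemma 5 (Step 3).** Suppose $\mathcal L_t$ contains such an $f'$. With probability at least $1-\epsilon$, using $O(L^4/\sqrt\eta)$ queries, one can find $g_t$ with

$$\Pr_u\big[|\tau_f-g_t|\ge t\big]\le\frac{656\eta}{t^2}.$$

**Lemma 6 (Step 4).** Given such a $g_t$ for every $t$, one can build, without queries, a function $g:\mathcal U\to[0,1]$ with $\|\tau_f-g\|_2^2\le6000L\eta$.

Lemma 4 is the central step. Informally, majority votes among different hidden sets of $1/t^2$ players have pivot times that differ by about $t$. Without $\tilde c$, the logarithm of the list size would thus be at least of order $1/t^2$. Knowing $\tilde c$ lowers it to about $1/t$. That is small enough for Step 3, where finding one error costs about $t/\sqrt\eta$ queries.

**Theorem 2.** For $0<\epsilon\le1/2$, one Shapley value of a weighted voting game can be estimated to error $\epsilon$ with

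$$O\big(\epsilon^{-1/2}\log^{7/2}(1/\epsilon)\big)$$

quantum queries. The bound does not depend on the number of players, the non-negative weights, or the quota.

*Proof.* See Appendix B.5. ∎

**Table 2. Complexity comparison for one Shapley value in a black-box weighted voting game**

| Method or bound | Worst-case queries |
|---|---|
| Monte Carlo [4, 5] | $O(\epsilon^{-2})$ |
| Amplitude estimation [1] | $O(\epsilon^{-1})$ |
| Any classical algorithm, at least $L$ players (Theorem 1) | $\Omega(\epsilon^{-1}L^{-1})$ |
| Our quantum algorithm (Theorem 2) | $O(\epsilon^{-1/2}L^{7/2})$ |
| Any quantum algorithm, at least $L$ players (Theorem 1) | $\Omega(\epsilon^{-1/2}L^{-1/2})$ |

**Remark 1.** For games with values in $\{0,1\}$, the query bound in [1] is stated in the finer form $O(\sqrt{\Phi(i)}/\epsilon)$, for $\epsilon<\Phi(i)$. In that range, $\sqrt{\Phi(i)}/\epsilon>\epsilon^{-1/2}$. Theorem 2 matches it up to logarithms when $\Phi(i)$ is of order $\epsilon$, and improves it nearly quadratically when $\Phi(i)$ is constant.

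## 6 Related Work

Castro et al. [4] and Bachrach et al. [5] analyze sampling algorithms for Shapley values and power indices. The latter also prove classical query lower bounds for simple games. Burge et al. [1] give the quantum algorithm that is our starting point. We keep their separation into $V^+$ and $V^-$, and their use of the beta integral, which goes back to Owen [7]. Later work on explaining graph neural networks [13] uses the same $O(1/\epsilon)$ rate. We know of no earlier quantum algorithm with a smaller exponent for black-box weighted voting games.

The example behind Theorem 1 uses the known fact that majority can be changed at a single boundary point and remain a threshold function. See Anthony, Brightwell and Shawe-Taylor [14].

Subtracting a known approximation before estimating a mean is standard in quantum integration [15, 16]. Lemma 3 is assembled from Jordan's gradient algorithm [17] and the higher-order differences of Gilyén, Arunachalam and Wiebe [18]. Isolating a linear part through Bernstein's inequality is an idea from Pisier's work on $K$-convexity [19]. Related simultaneous estimators appear in [20, 21] and, for submodular maximization, in [22]. Lemma 5 is the weighted majority algorithm [23] with counterexamples found by Grover search. Salmon, Strelchuk and Gur [24] find counterexamples in this way for quantum PAC learning.

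The inequality that starts the proof of Lemma 4 is a quantitative form of Chow's argument that a threshold function is determined by its correlations [25]. O'Donnell and Servedio [26] give a robust version that separates heavy and light weights. De, Diakonikolas and Servedio [27] give one for Shapley values, using anti-concentration. Our contribution is to compare only games that have nearly the same heavy part. This yields the trade-off between list size and error in Lemma 4, and the iteration that reaches the optimal exponent.

## 7 Conclusion

For one Shapley value in a black-box weighted voting game, the optimal quantum query exponent is $1/2$. The $O(1/\epsilon)$ bound of [1] can thus be improved nearly quadratically on its guiding example, and no further beyond logarithmic factors.

Our upper and lower bounds differ by a factor of $\log^4(1/\epsilon)$. The lists in Step 2 are exponentially large, so a version with polynomial running time would need a new idea. We also leave open whether the same exponent holds for all players at once, or for linear classifiers with weights of both signs.

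## Appendix A. Merging Players

*Proof of Lemma 1.* Merging players adds their weights, so $f_h$ is a threshold function. Draw $y\in\{0,1\}^K$ with probability $\gamma(K,|y|)$. Then $|y|$ is uniform on $\{0,\dots,K\}$, and $I(f_h)=\mathbb E_y f(y\circ h)$.

For fixed $y$, the bits of $y\circ h$ are independent Bernoulli$(|y|/K)$ variables. Hence

$$\mathbb E_hI(f_h)=\frac1{K+1}\sum_{a=0}^K\mu_f(a/K).$$

This is a Riemann sum of the non-decreasing function $\mu_f$ with mesh $1/(K+1)$. It is therefore within $1/K$ of $I(f)$.

For an independent copy $y'$ of $y$,

$$\operatorname{Var}_hI(f_h)=\mathbb E_{y,y'}\operatorname{Cov}_h\big(f(y\circ h),f(y'\circ h)\big).$$

The covariance vanishes if either string is constant. Otherwise, the pairs $(y_{h(j)},y'_{h(j)})$ are independent and identically distributed. Let $\rho$ be the correlation coefficient within a pair.

Expand $f$ in the orthonormal product bases for the biases $|y|/K$ and $|y'|/K$, with coefficients $\alpha_S$ and $\alpha'_S$. The covariance equals $\sum_{S\ne\emptyset}\rho^{|S|}\alpha_S\alpha'_S$. Since $f$ has variance at most $1/4$ under each bias, Cauchy–Schwarz bounds this by $|\rho|/4$.

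Given $|y|$ and $|y'|$, the overlap of the two strings is hypergeometric. Its variance formula gives $\mathbb E\rho^2=1/(K-1)$. Consequently,

$$\mathbb E_h\big(I(f_h)-I(f)\big)^2\le\frac1{K^2}+\frac1{4\sqrt{K-1}}\le\frac{\epsilon^2}{100}.$$

Markov's inequality completes the proof. ∎

## Appendix B. Complexity and Error Analysis

### B.1 Error – Step 1

*Proof of Lemma 3.* Put $G=\tau_f-g$ and $b_j=\mathbb E[G(u)\xi(u_j)]$, so that $|b_j|\le1$. Since $g$ is known, Lemma 2 reduces the task to estimating the vector $b$. We express $b\cdot y$ approximately as a mean, and then read off $b$ by phase estimation.

**Tilted distributions.** For $y\in[-1,1]^K$, let $Q_y$ be the distribution on $\mathcal U$ with density $\prod_j(1+y_j\xi(u_j))$ relative to uniform. This is a probability distribution because $|\xi|\le1$ and $\xi$ has mean zero. We have

$$H(y):=\mathbb E_{Q_y}G=\sum_S\widehat G(S)\prod_{j\in S}y_j,\qquad \widehat G(S)=\mathbb E\Big[G\prod_{j\in S}\xi(u_j)\Big].$$

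The products of the $\xi(u_j)$ are orthogonal and have norm at most one. Bessel's inequality gives $\sum_S\widehat G(S)^2\le\omega^2\le1$.

Let $J$ be the power of two in $[4/\eta,8/\eta)$. Put $\theta=\pi J/4$ and $\kappa=10^{-4}$. Choose $y$ at random by setting $y_j=(2a_j+1)/J-1$, with independent uniform $a_j\in\{0,\dots,J-1\}$. The coordinates of $y$ have mean zero. The monomials $\prod_{j\in S}y_j$ are therefore orthogonal, with norm at most one.

**Isolating the linear part.** Bernstein's inequality gives $|R'(0)|\le2d\max_{|s|\le1/2}|R(s)|$ for every polynomial $R$ of degree at most $d$. By finite-dimensional duality, there are finitely many nodes $s_\nu\in[-1/2,1/2]$ and real coefficients $\beta_\nu$ such that, for all these polynomials,

$$R'(0)=\sum_\nu\beta_\nu R(s_\nu),\qquad B:=\sum_\nu|\beta_\nu|\le2d .$$

Define $\Lambda(y)=\sum_\nu\beta_\nu H(s_\nu y)$. A monomial of degree $m$ in $H$ is multiplied by $\sum_\nu\beta_\nu s_\nu^m$. This factor is one for $m=1$ and zero for every other $m\le d$. For $m>d$, its absolute value is at most $2d\,2^{-d}$. Orthogonality gives

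$$\mathbb E_y\big(\Lambda(y)-b\cdot y\big)^2\le(2d\,2^{-d})^2 .$$

Choose $d=O(L)$ so that the right side is at most $\kappa^3/\theta^2$. Then $|\Lambda(y)-b\cdot y|\le\kappa/\theta$, except for a fraction $\kappa$ of the points $y$.

**Estimating $\Lambda(y)$.** Draw $\nu$ with probability $|\beta_\nu|/B$, draw $u$ from $Q_{s_\nu y}$, and set $Y=B\operatorname{sgn}(\beta_\nu)G(u)$. For fixed $y$, the mean of $Y$ is $\Lambda(y)$. Sampling $Y$ requires one evaluation of $\tau_f$.

The average of $Q_{s_\nu y}$ over $y$ is uniform, so $\mathbb E_y\mathbb E[Y^2\mid y]\le B^2\omega^2$. Except for a fraction $\kappa$ of the points $y$, the standard deviation of $Y$ is thus at most $B\omega/\sqrt\kappa$.

For those points, Fact 1 gives an estimate $Z$ within $\kappa/\theta$ of $\Lambda(y)$, with failure probability $\kappa$. It uses $O(d\omega\theta)=O(L\omega/\eta)$ evaluations, and we use this same budget for every $y$. Over the choice of $y$ and the outcome $Z$,

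$$\Pr\big[|Z-b\cdot y|>2\kappa/\theta\big]\le3\kappa .$$

**Reading off $b$.** Prepare the uniform superposition over $y$. Run the estimator controlled on $y$, with measurements deferred. Apply the phase $e^{\mathrm i\theta Z}$, and run the estimator backwards.

Compare the result with the ideal state, which has phases $e^{\mathrm i\theta b\cdot y}$ and a clean workspace. The squared distance between the two states is

$$\mathbb E\big|e^{\mathrm i\theta Z}-e^{\mathrm i\theta b\cdot y}\big|^2\le4\kappa^2+12\kappa<0.01 .$$

Up to a global phase, the ideal state is a product whose $j$th factor is $J^{-1/2}\sum_a e^{2\pi\mathrm i a b_j/4}|a\rangle$. Apply the inverse Fourier transform to every factor and measure. By Fact 2, for each $j$ the actual state gives $b_j$ within $4/J\le\eta$, with probability at least $8/\pi^2-0.1>0.7$.

Take coordinatewise medians over $O(\log(K/\epsilon))=O(L)$ independent runs. All coordinates are then accurate with probability at least $1-\epsilon$. Each evaluation of $\tau_f$ costs $O(L)$ queries, so the total is $O(L^3\omega/\eta)$. ∎

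### B.2 Error – Step 2

*Proof of Lemma 4.* Set $k=\lceil16\ln(M/\eta)/t\rceil$. Then $k=O(L/t)$ and $k\le K$.

**Separating heavy and light weight.** A *split representation* of a threshold function has the form

$$f(x)=\mathbf 1[(v+z)\cdot x\ge q],\qquad 0\le v_j\le\frac1k,\qquad\sum_jv_j=1,$$

where $z\ge0$ has at most $k$ nonzero coordinates.

Every threshold function has one. First make all weights positive, by a perturbation too small to change $f$. Let $\bar w_j$ be the minimum of $w_j$ and the $k$th largest weight, and put $W=\sum_j\bar w_j$. Take $v=\bar w/W$ and $z=(w-\bar w)/W$, and divide the quota by $W$.

The *head* of a split representation is the function $r(x)$ obtained by clipping $q-z\cdot x$ to $[-1,2]$. Put $\lambda(x)=v\cdot x-r(x)$. Since $v\cdot x\in[0,1]$, we have $f(x)=\mathbf 1[\lambda(x)\ge0]$. Moreover, for every $x$,

$$\lambda(x)=(v+z)\cdot x-q\qquad\text{or}\qquad|\lambda(x)|\ge1. \tag{1}$$

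**Building the list.** Measure the distance between two heads by $\mathbb E|r(x^p)-r'(x^p)|$, with $u$ and $p$ as in Definition 4. This distance does not depend on $f$.

For a fixed set of $k$ coordinates containing the support of $z$, the heads are clipped affine functions of $k$ variables. Apply Fact 4 with $D=k+1$, and take a union over the at most $K^k$ such sets. This partitions all heads into cells of diameter at most $\eta$. The number of cells is at most

$$2^{O(k\log(K/\eta))}=2^{O(L^2/t)}.$$

For each cell, consider the threshold functions $f'$ that satisfy $\|c(f')-\tilde c\|_\infty\le\eta$ and have a split representation with head in that cell. If there are any, put one of them in $\mathcal L_t$.

Now assume $\|\tilde c-c(f)\|_\infty\le\eta$, and fix a split representation of $f$. The function $f$ itself qualifies for the cell of its head, so that cell contributes some $f'$ to the list. Denote the corresponding data of $f'$ by $v'$, $r'$ and $\lambda'$. Then

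$$\mathbb E|r-r'|\le\eta,\qquad\|c(f)-c(f')\|_\infty\le2\eta,\qquad\|v-v'\|_1\le2 .$$

**Disagreements have small margin.** Where $f\ne f'$, one of $\lambda,\lambda'$ is non-negative and the other is negative. So, pointwise,

$$\mathbf 1[f\ne f']\,|\lambda|\le(f-f')(\lambda-\lambda').$$

Both $v$ and $v'$ sum to one, so $(v-v')\cdot x^p=\sum_j(v_j-v'_j)(x_j^p-p)$. Evaluating at $x^p$ and taking expectations gives

$$\mathbb E\big[\mathbf 1[f\ne f']\,|\lambda|\big]\le(v-v')\cdot\big(c(f)-c(f')\big)+\mathbb E|r-r'|\le5\eta. \tag{2}$$

The heavy weights, however large they are, enter this bound only through $\mathbb E|r-r'|$.

**The margin grows with time.** Since $t\ge\sqrt\epsilon\ge2/M$, the number $t/2$ is a multiple of $1/M$. Call $u$ *regular* if

$$v\cdot(x^{p+t/2}-x^p)\ge t/4\qquad\text{whenever }p\in P\text{ and }p+t/2\in P .$$

For fixed $p$, the left side is a sum of independent terms in $[0,1/k]$, with total mean $t/2$. The Chernoff bound and a union bound show that $u$ is irregular with probability at most $Me^{-kt/16}\le\eta$.

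Fix a regular $u$. Write $\tau=\tau_f(u)$ and $\tau'=\tau_{f'}(u)$, and suppose $|\tau-\tau'|\ge t$.

- If $\tau'\ge\tau+t$, consider the times $p\in P\cap[\tau+t/2,\tau+t)$. At each of them, $f(x^p)=1$ and $f'(x^p)=0$. The coalition $x^\tau$ wins under $f$, so regularity gives $(v+z)\cdot x^p-q\ge t/4$.
- If $\tau'\le\tau-t$, consider the times $p\in P\cap[\tau-t,\tau-t/2)$. At each of them, $f(x^p)=0$ and $f'(x^p)=1$. The coalition $x^{p+t/2}$ loses under $f$, so regularity gives $(v+z)\cdot x^p-q<-t/4$.

In either case, these times form a fraction $t/2$ of $P$. By (1), each of them has $|\lambda(x^p)|\ge t/4$. The conditional expectation of $\mathbf 1[f\ne f']\,|\lambda|$ given this $u$ is therefore at least $t^2/8$.

Markov's inequality and (2) now give

$$\Pr\big[|\tau_f-\tau_{f'}|\ge t\big]\le\frac{40\eta}{t^2}+\eta\le\frac{41\eta}{t^2}.\qquad∎$$

### B.3 Error – Step 3

*Proof of Lemma 5.* Put $\alpha=41\eta/t^2$. If $\alpha\ge1/16$, the claim holds for $g_t=0$. Otherwise, give every member of $\mathcal L_t$ a score of one, and run the following for at most

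$$R=\lceil7\log_2|\mathcal L_t|+32\ln(2/\epsilon)\rceil=O(L^2/t)$$

rounds.

1. Let $g_t(u)$ be a median of the values $\tau_h(u)$ for $h\in\mathcal L_t$, weighted by the scores. Let $E=\{u:|\tau_f(u)-g_t(u)|\ge t\}$.
2. Use Fact 2 to distinguish $\Pr[E]\le8\alpha$ from $\Pr[E]\ge16\alpha$. If the test reports the former, return $g_t$.
3. Use Fact 2 to draw a uniform $u\in E$, and evaluate $\tau_f(u)$. Halve the score of every $h$ with $|\tau_h(u)-\tau_f(u)|\ge t$.

Run each call to Fact 2 with failure probability $\epsilon/(4R)$, so that all calls succeed with probability at least $1-\epsilon/2$. When they do, a returned function satisfies $\Pr[E]\le16\alpha=656\eta/t^2$, and every round that reaches item 3 has $\Pr[E]>8\alpha$. It remains to show that a function is returned.

In item 3, the value $\tau_f(u)$ lies at distance at least $t$ from the median. Every candidate at the median, or on the side of it away from $\tau_f(u)$, is penalized. These candidates hold at least half the total score. The total therefore falls to at most $3/4$ of its previous value.

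Let $f'$ be the candidate given by Lemma 4. In a round with $\Pr[E]>8\alpha$, it is penalized with conditional probability at most $\alpha/\Pr[E]\le1/8$. By the Azuma–Hoeffding inequality, it receives more than $R/4$ penalties in such rounds with probability at most $e^{-R/32}\le\epsilon/2$.

Outside these failure events, completing all $R$ rounds would imply

$$2^{-R/4}\le|\mathcal L_t|\,(3/4)^R .$$

This is impossible, because $\log_2(4/3)-1/4>1/7$ and $R>7\log_2|\mathcal L_t|$. So a function is returned.

Each round uses $O(L/\sqrt\alpha)=O(Lt/\sqrt\eta)$ evaluations of $\tau_f$, at $O(L)$ queries each. Multiplying by $R$ gives $O(L^4/\sqrt\eta)$ queries. ∎

### B.4 Error – Step 4

*Proof of Lemma 6.* Let $t_0<2\sqrt\eta$ be the smallest scale. There are at most $L/2$ scales.

For each $u$, start from the number $0$. Project it successively onto the intervals $[g_t(u)-t,\,g_t(u)+t]$, in increasing order of $t$, and finally onto $[0,1]$. Call the result $g(u)$. Projection onto an interval that contains $\tau_f(u)$ never increases the distance to $\tau_f(u)$.

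If every interval contains $\tau_f(u)$, the final error is at most $2t_0$. Otherwise, let $t$ be the largest scale whose interval misses $\tau_f(u)$. If $t<1/2$, the error is at most $4t$ after the projection at scale $2t$, and it cannot increase afterwards. If $t=1/2$, the final error is at most $1\le4t$. Hence

$$\|\tau_f-g\|_2^2\le4t_0^2+\sum_t16t^2\cdot\frac{656\eta}{t^2}\le16\eta+5248L\eta\le6000L\eta .\qquad∎$$

### B.5 Complexity

*Proof of Theorem 2.* A pass is performed only when $\omega>\sqrt\epsilon\,L^2$. Since $L\ge30$, its parameter $\eta=\omega^2/(24000L)$ satisfies $\epsilon\le\eta\le\min(\omega,1/4)$. Lemmas 3 to 6 therefore apply. They replace the bound $\|\tau_f-g\|_2\le\omega$ by

$$\|\tau_f-g\|_2\le\sqrt{6000L\eta}=\omega/2 .$$

One pass costs

$$O\!\left(\frac{L^3\omega}{\eta}\right)+O\!\left(L\cdot\frac{L^4}{\sqrt\eta}\right)=O\!\left(\frac{L^{11/2}}{\omega}\right)$$

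queries. These costs form a geometric series, whose sum is $O(L^{7/2}/\sqrt\epsilon)$.

When the loop ends, $\tau_f-g$ has standard deviation at most $\sqrt\epsilon\,L^2$. By Fact 1, its mean can be estimated within $\epsilon$, with failure probability $0.01$, using $O(L^2/\sqrt\epsilon)$ evaluations. This is $O(L^3/\sqrt\epsilon)$ queries.

Every subroutine runs with a fixed query budget. If a list is empty or a budget is exhausted, the algorithm stops with an arbitrary output. The query bound thus holds on every run.

There are at most $L$ passes, each making at most $L$ calls to Lemmas 3 and 5. Including Lemma 1 and the final estimate, the failure probability is at most $0.02+L^2\epsilon<0.03$. Merging players, discretizing time and the final estimate each contribute error at most $\epsilon$.

Running the procedure for $V^+$ and $V^-$ therefore gives $\Phi(i)$ within $6\epsilon$, with probability at least $0.94$. Replacing $\epsilon$ by $\min(\epsilon/6,2^{-30})$ proves the theorem. ∎
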